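\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nb}[1]{\|#1\|_{\Lambda}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}

\begin{document}

\begin{center}
{\Large\bf A Global Last-Iterate Bound for the Direct Extension of ADMM on Gaussian Linear Programs with Many Inequality Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule\medskip
{\small\noindent{\bf Abstract.}
A slack variable turns a separable problem with linear inequality constraints into one with equality constraints and an extra block. The alternating direction method of multipliers (ADMM) can then be extended directly, but the resulting scheme may fail to converge, and correction steps have been designed to repair it. We study the uncorrected scheme on linear programs with $n$ variables, $m$ inequalities, a Gaussian constraint matrix, and a prescribed solution whose positive multipliers and slacks are evenly spread. We assume that $n$ and $m/n$ exceed a fixed power of $\log m$, and that the penalty parameter is within a logarithmic factor of $\sqrt{m/n}$. For any number of blocks we prove that, with high probability and from every starting point, the scaled distance from the $k$th iterate to the solution is at most $\sqrt{m/n}/k+1/n$, up to logarithmic factors and after an explicit initial phase. The first term is sharp over starting points, again up to logarithmic factors. Once the second term dominates, a third of the iterates reveal the optimal basis up to polylogarithmically many rows. The results also hold for the classical two-block ADMM, for which $m/n$ need only exceed a constant. We do not claim that the multiple-block scheme converges exactly.}
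\medskip\hrule

\section{Introduction}

The alternating direction method of multipliers (ADMM) of Glowinski and Marrocco \cite{GM} is well understood for convex problems in which two blocks of variables are coupled by linear equations. Less is known when the coupling is by inequalities. Let us consider the model
\begin{equation}\label{model}
\min\Big\{\sum_{i=1}^p\theta_i(x_i)\;\Big|\;\sum_{i=1}^pA_ix_i\ge b\Big\},
\end{equation}
where the $\theta_i$ are convex, $A=(A_1,\dots,A_p)\in\R^{m\times n}$ and $x=(x_1,\dots,x_p)$. With a slack variable $z\in\R^m_+$ and a penalty parameter $\beta>0$, the augmented Lagrangian function is
\[
\mathcal L_\beta(x,z,\lambda)=\sum_{i=1}^p\theta_i(x_i)-\lambda^T(Ax-z-b)+\frac\beta2\|Ax-z-b\|^2 .
\]
The direct extension of the ADMM reads as
\begin{equation}\label{EADMM}
\text{(EADMM)}\quad\left\{
\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\mathcal L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_p^k,z^k,\lambda^k),\quad i=1,\dots,p,\\
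z^{k+1}&=[Ax^{k+1}-b-\lambda^k/\beta]_+,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}-z^{k+1}-b).
\end{aligned}\right.
\end{equation}
For $p=1$ this is the classical ADMM. For $p\ge2$ it has at least three blocks, and Chen, He, Ye and Yuan \cite{CHYY} showed that such schemes can diverge. For this reason He, Xu and Yuan \cite{HXY} set \eqref{EADMM} aside and constructed convergent prediction-correction methods for \eqref{model}. Xu and Wang \cite{XW} recently confirmed the concern by exhibiting periodic orbits of \eqref{EADMM} with $p=2$. The available guarantees for direct extensions rest on assumptions such as strong convexity \cite{HanYuan}, orthogonal blocks \cite{CHYY}, or a small problem-dependent multiplier step \cite{HL}. They do not cover \eqref{EADMM} on general linear programs.

Counterexamples do not tell us what \eqref{EADMM} does on a typical problem. Sun, Luo and Ye \cite{SLY} report that the direct extension behaves well in simulations on Gaussian linear systems, although it diverges for several other distributions. With inequality constraints, even the Gaussian case is not a question about one spectral radius, because the iteration is nonlinear and its active set changes along the way. Our purpose is to give a global analysis of this case.

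We consider Gaussian linear programs with a prescribed, evenly spread solution. The numbers $n$ and $m/n$ exceed a power of $\log m$, and $\beta$ is roughly $\sqrt{m/n}$. Up to logarithmic factors, we prove that the last iterate of \eqref{EADMM} approaches the solution at the sharp rate $\sqrt{m/n}/k$ until the scaled error is $1/n$, and that it keeps this accuracy forever. At this accuracy all but polylogarithmically many constraints are resolved. The bound is the same for every $p$, including $p=n$, where the iteration solves no linear system.

To our knowledge the result is new even for $p=1$. The general theory of the ADMM gives an $O(1/k)$ ergodic gap and an $O(1/\sqrt k)$ residual \cite{HY12,HY15}, neither of which bounds the distance to the solution. For linear programs it also gives eventual linear convergence, at a problem-dependent rate \cite{Boley}. The closest average-case result that we know is that of Xiong \cite{Xiong}, for the restarted primal-dual hybrid gradient method on a model of the same type \cite{Todd}. In our notation, that method settles on the optimal basis within $\widetilde O(m^{2.5}n^{0.5})$ iterations. Xiong's result gives exact identification and allows sub-Gaussian data. Ours leaves polylogarithmically many rows undecided, but it needs only $\widetilde O(\sqrt{mn})$ iterations after the initial phase, and it uses no restart, averaging or correction.

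The proof rests on one observation. Near the solution, the error consists of slow and weakly damped oscillations, to which the Gauss--Seidel sweep may add energy. These oscillations keep running into the nearly degenerate inequalities, and the energy lost in this way exceeds what the sweep can supply. The tools that make this precise are borrowed from other fields. We use a space-time norm in the style of Bourgain \cite{Bourgain}, Maurey's empirical method as it is used for restricted isometries \cite{RV,KMR}, the resolvent method for local spectral laws \cite{ESY}, and a multiplier of Zames--Falb type \cite{ZF}.

The paper is organized as follows. Section \ref{sec:main} states the model and the main result. Section \ref{sec:ref} reformulates the iteration and gives a roadmap for the analysis. Section \ref{sec:random} collects the probabilistic estimates. Section \ref{sec:epoch} proves a contraction over one epoch of iterations, and Section \ref{sec:global} completes the proof. Section \ref{sec:concl} draws some conclusions.

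\section{Model and main result}\label{sec:main}

Throughout, we write
\[
\ell=\log m,\qquad h=\sqrt{m/n},\qquad \rho=\sqrt{mn}=nh=m/h .
\]
Fix a partition of the $n$ variables into $p\ge1$ blocks, a set $I$ of $n$ rows, and its complement $J$. Fix $x^*\in\R^n$ and nonnegative vectors $\lambda^*,z^*\in\R^m$ with supports $I$ and $J$, respectively. Let $A$ have independent $N(0,1)$ entries, and consider
\begin{equation}\label{LP}
\min\{q^Tx\mid Ax\ge b\},\qquad q=A^T\lambda^*,\quad b=Ax^*-z^* .
\end{equation}
Almost surely, $(x^*,z^*,\lambda^*)$ is the unique primal-dual solution and $I$ is the optimal basis. We make three assumptions, in which $C_0$ is an absolute constant.
\begin{itemize}
\item[(A1)] Let $w_1\le\dots\le w_M$ be the positive entries of $\lambda^*$ (with $M=n$) or of $z^*$ (with $M=m-n$). In both cases, $j/(\ell M)\le w_j\le\ell j/M$ for $\ell\le j\le M$.
\item[(A2)] $h/\ell\le\beta\le\ell h$.
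\item[(A3)] $n\ge\ell^{C_0}$ and $m\ge n\ell^{C_0}$. If $p=1$, the second condition may be replaced by $m\ge C_0n$.
\end{itemize}
For example, (A1) holds with probability tending to one if the positive entries are drawn independently from the uniform distribution on $[0,1]$ or from the half-normal distribution. We measure the error by
\[
e_k=\frac1{\sqrt n}\Big(\|\lambda^k-\lambda^*\|+h\|z^k-z^*\|+h\|A(x^k-x^*)\|\Big).
\]
In the two examples $\|\lambda^*\|$ is of order $\sqrt n$ and $\|z^*\|$ is of order $\sqrt m$. Thus $e_k$ bounds the relative errors of both $\lambda^k$ and $z^k$ up to a constant.

\begin{theorem}\label{main}
There are absolute constants $C_0$ and $m_0$ with the following property. Let $m\ge m_0$, assume {\rm(A1)--(A3)}, and apply \eqref{EADMM} to \eqref{LP}. With probability at least $1-m^{-10}$, the following assertions hold.
\begin{enumerate}
\item[\rm(i)] For every starting point and every $k\ge\ell^{C_0}h(h+e_0)$,
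\begin{equation}\label{rate}
e_k\le\ell^{C_0}\Big(\frac hk+\frac1n\Big).
\end{equation}
If $e_0\le1$, then \eqref{rate} holds for every $k\ge1$.
\item[\rm(ii)] For every $k$ with $h\le k\le\rho/\ell^{C_0}$, there is a starting point with $e_0\le1$ and $e_k\ge\ell^{-C_0}h/k$.
\item[\rm(iii)] Take any starting point and any $\lceil\rho\rceil$ consecutive indices larger than $\ell^{C_0}h(n+h+e_0)$. For at least a third of these indices $k$, the $n$ smallest components of $Ax^k-b$ include all but at most $\ell^{C_0}$ of the rows in $I$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
One event works for all starting points, so the starting point may depend on the data. The theorem does not assert that $e_k\to0$ when $p\ge2$.
\end{remark}

Below, $c$ and $C$ are positive absolute constants, and $m$ is large. We write $X\lesssim Y$ or $X=\widetilde O(Y)$ if $X\le C\ell^CY$. We use a parameter $L=\ell^{C_1}$. \emph{The constants hidden in $\lesssim$ never depend on $C_1$ or $C_0$.} We choose $C_1$ large compared with all of them, and then $C_0$ large compared with $C_1$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $e^{-c\ell^2}$. Any $m^C$ such events hold simultaneously w.h.p.

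\section{Reformulation and roadmap}\label{sec:ref}

\subsection{An energy identity}

Let $W=A^TA$, and let $U$ be its strictly block upper triangular part. Define
\[
Q=AW^{-1/2},\qquad K=W^{-1/2}UW^{-1/2},
\]
\[
\mu^k=\frac{\lambda^k-\lambda^*}{\sqrt n},\qquad
\zeta^k=\frac{\beta(z^k-z^*)}{\sqrt n},\qquad
y^k=\frac{\beta W^{1/2}(x^k-x^*)}{\sqrt n}.
\]
We write $\Delta y^k=y^k-y^{k-1}$, and likewise for other sequences. The optimality conditions of the $x$-subproblems and the update of $\lambda$ become
\begin{equation}\label{basic}
y^{k+1}=Q^T(\mu^k+\zeta^k)+K\Delta y^{k+1},\qquad
\Delta\mu^{k+1}=\zeta^{k+1}-Qy^{k+1}.
\end{equation}
Set
\[
E_k=\|\mu^k\|^2+\|\zeta^k\|^2,\qquad D_k=-\langle\mu^k,\zeta^k\rangle,\qquad d_k=\|\Delta\mu^k-\Delta\zeta^k\|.
\]
By (A2), $e_k$ and $E_k^{1/2}+\|y^k\|$ agree up to a factor $C\ell$.

\begin{lemma}
For every $k\ge0$, we have
\begin{equation}\label{energy}
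E_{k+1}+2D_{k+1}+d_{k+1}^2=E_k+2\langle y^{k+1},K\Delta y^{k+1}\rangle .
\end{equation}
\end{lemma}
\begin{proof}
By the second equation of \eqref{basic}, the left-hand side equals $\|\mu^k-Qy^{k+1}\|^2+\|\zeta^k-Qy^{k+1}\|^2$. Expand it, and use $Q^TQ=I_n$ and the first equation.
\end{proof}

Call the $k$th iterate \emph{complementary} if $\lambda^k,z^k\ge0$ and $\langle\lambda^k,z^k\rangle=0$. This holds for all $k\ge1$, and it implies $D_k\ge0$. If $k\ge1$ and the iterate $k-1$ is complementary, then $\langle\Delta\mu^k,\Delta\zeta^k\rangle\le0$. In that case \eqref{basic} gives
\begin{equation}\label{incr}
\|\Delta\mu^k\|\le d_k,\qquad \|\Delta y^{k+1}\|\le d_k+d_{k+1},\qquad
(I_n-K)\Delta y^{k+1}=Q^T(2\mu^k-\mu^{k-1}).
\end{equation}

W.h.p.\ $\|W/m-I_n\|\le3/h$. For this and other standard Gaussian estimates we refer to \cite{Vershynin}. By repeatedly halving the list of blocks, we can write $U$ as a sum of $\lceil\log_2p\rceil$ matrices of norm at most $\|W-mI_n\|$. Hence $\|K\|\le K_0$, where $K_0=C\ell/h$ if $p\ge2$ and $K_0=0$ if $p=1$. By (A3),
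\begin{equation}\label{eps}
\varepsilon:=K_0\sqrt h\le L^{-4}.
\end{equation}

\subsection{A system of forced oscillators}

The matrix $Q$ is uniformly distributed among matrices with orthonormal columns, and it is independent of $W$. Its row blocks have the cosine-sine decomposition
\[
Q_I=O_1\Sigma_1V^T,\qquad Q_J=O_2\Sigma_2V^T,\qquad \Sigma_1=\diag(s_i),\quad\Sigma_2=\diag\big((1-s_i^2)^{1/2}\big).
\]
By invariance, we may take $O_1,V\in\R^{n\times n}$ and $O_2\in\R^{(m-n)\times n}$ to be uniformly distributed with orthonormal columns, independent of each other and of $(W,\Sigma_1)$. From now on we replace $y,Q,K$ by $V^Ty$, $QV$, $V^TKV$. This leaves \eqref{basic}--\eqref{eps} unchanged. Define
\[
\Gamma_1=\sqrt n\,O_1,\qquad\Gamma_2=\sqrt{m-n}\,O_2,\qquad u^k=O_1^T\mu_I^k,
\]
\[
g_I^k=\frac{\zeta_I^k}{\sqrt n},\qquad g_J^k=\frac{\mu_J^k}{\sqrt{m-n}},\qquad
\tau_I=\lambda^*_I,\qquad\tau_J=\beta\sqrt{\frac{m-n}n}\,z^*_J .
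\]
The vector $g^k$ is supported on rows whose status differs from that at the solution. For $k\ge3$, \eqref{basic} and \eqref{incr} give
\begin{equation}\label{osc}
\begin{aligned}
(I_n-K)\Delta y^k-\Sigma_1(2u^{k-1}-u^{k-2})&=\Sigma_2\Gamma_2^T(2g_J^{k-1}-g_J^{k-2}),\\
\Sigma_1y^k+\Delta u^k&=\Gamma_1^Tg_I^k .
\end{aligned}
\end{equation}
The second equation holds for all $k\ge1$. For $k\ge1$, the sign constraints and complementarity give
\begin{equation}\label{signs}
g^k\ge0,\qquad D_k=\tau^Tg^k,\qquad\Gamma_1u^k+\tau_I\ge0,\qquad
\Gamma_2\Sigma_2y^k+\sqrt{m-n}\,\Delta\mu_J^k+\tau_J\ge0 .
\end{equation}
We rank the rows of $I$, and separately those of $J$, by increasing $\tau$. By (A1) and (A2), in either set the row of rank $j\ge\ell$ satisfies
\begin{equation}\label{thr}
\ell^{-3}j/n\le\tau_{(j)}\le\ell^3j/n .
\end{equation}
Finally, put
\[
\kappa=\tr K/n,\qquad K^\circ=K-\kappa I_n,\qquad\nu_i=s_i(1-s_i^2-\kappa)^{-1/2}.
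\]
If $K^\circ$ and $g$ are dropped, \eqref{osc} splits into $n$ oscillators with frequencies approximately $\nu_i$.

\subsection{Roadmap for the analysis}

Without its last term, \eqref{energy} would be a contraction inequality of the kind that the correction step secures in \cite{HXY}. That term has no sign, so we sum it over an epoch of about $Lh/\alpha$ iterations, where $\alpha$ bounds the current error. We show that the $i$th oscillator essentially keeps its frequency $\nu_i$ during an epoch, whatever the active sets do. This has two consequences. The contributions of $K$ nearly cancel, and the inequalities in \eqref{signs} force either a small error or a substantial loss $\sum_kD_k$.

\section{Some useful random matrix estimates}\label{sec:random}

\subsection{The frequencies}

\begin{lemma}\label{count}
W.h.p., $\max_i\nu_i\le3/h$ and the following hold for all $\eta\ge\ell^6/\rho$ and $\xi\ge0$. The number of $i$ with $|\nu_i-\xi|\le\eta$ is at most $C\rho\eta$. It is at least $c\rho\eta$ if $\xi,\eta\le1/(2h)$.
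\end{lemma}
\begin{proof}
The numbers $t_i=s_i(1-s_i^2)^{-1/2}$ are the singular values of $A_I(A_J^TA_J)^{-1/2}$. Condition on $A_J$. Then the $ht_i$ are the singular values of an $n\times n$ matrix $X$ with independent columns $X_i\sim N(0,\sigma_i^2I_n/n)$. W.h.p., $|\sigma_i^2-1|\le10^{-4}$ and $\|X\|\le2.5$. We have $\nu_i=t_i(1-\kappa(1+t_i^2))^{-1/2}$, and this function has derivative in $[0.99,1.01]$ on $[0,1]$. So it suffices to count the $ht_i$.

Let $R$ be the resolvent of $\big(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\big)$ at a point $\gamma$ with $|\operatorname{Re}\gamma|\le4$ and $\ell^5/n\le\operatorname{Im}\gamma\le1$. Let $f=\tr R/(2n)$. Both diagonal blocks of $R$ have trace $nf$. The diagonal entry that belongs to the $i$th column is $-1/(\gamma+X_i^TR_iX_i)$, where $R_i$ is the upper left block of the resolvent with that column removed. By interlacing,
\[
|\tr R_i-nf|\le C/\operatorname{Im}\gamma,\qquad\|R_i\|_F^2\le Cn(1+|f|)/\operatorname{Im}\gamma .
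\]
Apply the Hanson--Wright inequality on a fine grid of $\gamma$. W.h.p., for all such $\gamma$,
\[
f=-\frac1n\sum_{i=1}^n\frac1{\gamma+f+r_i},\qquad|r_i|\le10^{-3}(1+|f|).
\]
This forces $|f|\le6$, which yields the upper count.

Now let $|\operatorname{Re}\gamma|\le1$ and $w=\gamma+f$. If $|w|\ge1/2$, then $|w^2-\gamma w+1|\le0.02$. The roots of this polynomial are $\gamma+f_0$ and $-f_0$, where $f_0$ is the Stieltjes transform of the semicircle law. In our region $\operatorname{Im}f_0\ge1/2$ and $|\gamma+f_0|\ge1$. Since $\operatorname{Im}w>0$, we obtain $|f-f_0|\le0.04$, and hence $|w|\ge0.96$. We have $|w|\ge1$ when $\operatorname{Im}\gamma=1$, so by continuity $\operatorname{Im}f\ge0.4$ in the whole region. By the upper count, eigenvalues farther than $C\operatorname{Im}\gamma$ from $\operatorname{Re}\gamma$ contribute at most $0.2$ to $\operatorname{Im}f$ if $C$ is large. The lower count follows.
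\end{proof}

\subsection{A space-time norm}

Let $T$ be an integer with $h\le T\le\rho/\ell^6$. An \emph{array} is a sequence $X=(X^1,\dots,X^T)$ of real vectors, extended periodically. Its norms $\|X\|$, $\|X\|_1$ and its inner products run over all entries. For $\omega\in(2\pi/T)\mathbb Z\cap(-\pi,\pi]$, let $\hat X(\omega)=\sum_{k=1}^TX^ke^{-\mathrm ik\omega}$. We write $\int$ for the sum over these $\omega$ divided by $T$, so that $\|X\|^2=\int\|\hat X\|^2$. Define, as functions of $\omega$,
\[
\delta=1-e^{-\mathrm i\omega},\qquad\eta=\frac1T+|\delta|^2,\qquad
\Lambda=\diag\big(\eta+\big||\delta|-\nu_i\big|\big),
\]
and set
\[
\nb X^2=\int\|\Lambda^{1/2}\hat X\|^2,\qquad\cG(g)=\rho\int\frac{\|\hat g\|^2}{1+h|\delta|}\le\rho\|g\|^2 .
\]
A harmonic sum gives the first of the following bounds, and Lemma \ref{count} gives the second:
\begin{equation}\label{traces}
\int\Lambda_{ii}^{-1}\le C\ell\quad(1\le i\le n),\qquad\tr\Lambda^{-1}\le\frac{C\ell\rho}{1+h|\delta|}.
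\end{equation}

In the next two lemmas we condition on $W$, $\Sigma_1$ and the determinants of $O_1$ and $V$. The entries of $(\Gamma_1,\Gamma_2,\sqrt nV)$ then have mean zero and variance one, and they are uncorrelated. We use concentration on orthogonal groups \cite[Chapter 5]{Meckes}: if $\Phi$ is a $1$-Lipschitz function of this triple in the Frobenius norm, then
\begin{equation}\label{conc}
\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2e^{-ct^2}.
\end{equation}
For $\Phi\ge0$, the mean differs from the root mean square by at most $C$.

\begin{lemma}\label{fixed}
W.h.p., for all $T$ and $\omega$,
\begin{equation}\label{Kbound}
|\delta|\,\|\Lambda^{-1/2}K^\circ\Lambda^{-1/2}\|\lesssim\varepsilon .
\end{equation}
Moreover, if $\Gamma$ consists of the $N$ lowest-ranked rows of $\Gamma_1$ or of $\Gamma_2$, then for all $w\in\mathbb C^n$,
\begin{equation}\label{rows}
\sqrt N\|w\|\lesssim\|\Gamma w\|+\sqrt\rho\,\|\Lambda^{1/2}w\|,\qquad
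|\mathbf1^T\Gamma w|\lesssim\sqrt{N\rho}\,\|\Lambda^{1/2}w\|.
\end{equation}
\end{lemma}
\begin{proof}
For fixed unit vectors $a,a'$, the number $a^TK^\circ a'$ has mean zero and is $CK_0/\sqrt n$-Lipschitz in $\sqrt nV$. By \eqref{conc} and a net, a fixed $r\times r'$ submatrix of $K^\circ$ has norm $\lesssim K_0\sqrt{(r+r')/n}$ w.h.p. Split the coordinates into the $O(\ell)$ groups on which $2^j\eta\le\Lambda_{ii}<2^{j+1}\eta$. By \eqref{traces}, the $j$th group has size $\lesssim2^j\eta\rho$. Each block of $\Lambda^{-1/2}K^\circ\Lambda^{-1/2}$ therefore has norm $\lesssim K_0\sqrt{h/\eta}$. Since $|\delta|^2\le\eta$, we obtain \eqref{Kbound}.

Likewise, for a fixed set of $r$ coordinates, \eqref{conc} and a $1/m$-net give w.h.p.
\[
\big|\|\Gamma w\|-\sqrt N\|w\|\big|\le\ell\sqrt r\,\|w\|
\]
for all $w$ supported on that set. Let $\vartheta=N/(\ell^3\tr\Lambda^{-1})$. At most $N/\ell^3$ coordinates have $\Lambda_{ii}\le\vartheta$, so the part $w'$ of $w$ on them satisfies $\sqrt N\|w'\|\le2\|\Gamma w'\|$. Let $w_j$ be the part on the $r_j$ coordinates with $2^j\vartheta<\Lambda_{ii}\le2^{j+1}\vartheta$. Then $N+r_j\lesssim2^j\vartheta\rho$, and hence $\|\Gamma w_j\|+\sqrt N\|w_j\|\lesssim\sqrt\rho\,\|\Lambda^{1/2}w_j\|$. Summing over the $O(\ell)$ parts proves the first inequality of \eqref{rows}. The second follows from \eqref{conc} applied to $\|\Lambda^{-1/2}\Gamma^T\mathbf1\|$.
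\end{proof}

The next lemma holds for all arrays at once. This uniformity allows us to apply it to the iterates, which depend on $A$.

\begin{lemma}\label{rip}
Fix $T$ and complex diagonal matrices $B_1(\omega),B_2(\omega)$ such that $|(B_j)_{ii}|^2\le C\Lambda_{ii}^{-1}$ and $\phi(\omega)\le\|B_j(\omega)\|_F\le2\phi(\omega)$ for $j=1,2$. For an array $g$ in $\R^m$, let
\[
\cA g=B_1\Gamma_1^T\hat g_I+B_2\Gamma_2^T\hat g_J .
\]
Then w.h.p., for every $g$,
\[
\int\|\cA g\|^2\lesssim\int\phi^2\|\hat g\|^2+\|g\|_1^2,\qquad
\int\phi^2\|\hat g\|^2\lesssim\int\|\cA g\|^2+\|g\|_1^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{conc}, w.h.p.\ every column of $B_j(\omega)\Gamma_j^T$ has norm at most $\ell\phi(\omega)$. Let $\sigma$ be a power of two in $[m^{-2},1]$, and let $s=\lceil\ell^4/\sigma^2\rceil$. Let $\mathcal S_\sigma$ be the set of averages of $s$ arrays, each having a single nonzero entry $\pm1$. It has at most $e^{Cs\ell}$ elements. For $g'\in\mathcal S_\sigma$, put
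\[
\Omega=\{\omega:\sigma/4\le\|\hat g'(\omega)\|\le2\sigma\},\qquad
\Phi^2=\int_\Omega\|\cA g'\|^2,\qquad M^2=\int_\Omega\phi^2\|\hat g'\|^2 .
\]
The root mean square of $\Phi$ lies in $[M,2M]$. As a function of $(\Gamma_1,\Gamma_2)$, $\Phi$ is a seminorm, and \eqref{traces} gives
\[
\Phi^2\le C\sigma^2\sum_{j,i}\|(\Gamma_j)_{\cdot i}\|^2\int\Lambda_{ii}^{-1}
\le C\ell\sigma^2(\|\Gamma_1\|_F^2+\|\Gamma_2\|_F^2).
\]
Thus $\Phi$ is $C\sigma\sqrt\ell$-Lipschitz. Use \eqref{conc} with $t=\ell\sqrt s$ and a union bound. W.h.p., for all $\sigma$ and all $g'\in\mathcal S_\sigma$,
\begin{equation}\label{net}
M-\widetilde O(1)\le\Phi\le2M+\widetilde O(1).
\end{equation}

Now let $\|g\|_1=1$, so that $\|\hat g(\omega)\|\le1$. Sample $s$ entries of $g$ independently, with probabilities equal to their absolute values, and keep their signs. This gives a random $g'\in\mathcal S_\sigma$ with mean $g$. By the bounded differences inequality, an average of $s$ independent vectors of norm at most one lies within $C\sqrt{\ell/s}$ of its mean with probability at least $1-m^{-2}$. Hence some $g'\in\mathcal S_\sigma$ satisfies, for every $\omega$,
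\[
\|\hat g-\hat g'\|\le\sigma/100,\qquad\|\cA g-\cA g'\|\le\sigma\phi/100 .
\]
Its set $\Omega$ contains all $\omega$ with $\sigma/2<\|\hat g(\omega)\|\le\sigma$. Replacing $g'$ by $g$ in the two integrals over $\Omega$ changes each of $\Phi$ and $M$ by at most $M/25$. By \eqref{net}, both asserted inequalities therefore hold with $\int_\Omega$ in place of $\int$. Sum over the $O(\ell)$ values of $\sigma$. The remaining frequencies have $\|\hat g\|\le m^{-2}$, and they contribute at most $C$ to either integral.
\end{proof}

Take $B_1=B_2=\Lambda^{-1/2}$ and use \eqref{traces}. For $j=1,2$, every array $w$ indexed by the rows of $\Gamma_j$, and every array $X$ in $\R^n$, we obtain
\begin{equation}\label{upper}
\int\|\Lambda^{-1/2}\Gamma_j^T\hat w\|^2\lesssim\cG(w)+\|w\|_1^2,\qquad
|\langle w,\Gamma_jX\rangle|\lesssim\nb X\big(\cG(w)^{1/2}+\|w\|_1\big).
\end{equation}
We use Lemma \ref{rip} for one more choice of $(B_1,B_2)$, given in \eqref{choice}, which also depends only on $T$, $W$ and $\Sigma_1$. From now on we assume that all the above estimates hold for all $T$.

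\section{Analysis for one epoch}\label{sec:epoch}

This section is deterministic. Let
\begin{equation}\label{range}
L^2/n\le\alpha\le\sqrt L,\qquad T=\lceil Lh/\alpha\rceil,\qquad\text{so that}\quad\sqrt L\,h\le T\le2\rho/L .
\end{equation}
We number the iterates from the beginning of the epoch, and we assume that
\begin{equation}\label{start}
\text{the iterate $0$ is complementary},\qquad E_0\le\alpha^2,\qquad\|y^0\|\le4\alpha .
\end{equation}
Let $R_t=2\sum_{k=1}^t\langle y^k,K\Delta y^k\rangle$. By \eqref{energy},
\begin{equation}\label{summed}
E_t+\sum_{k=1}^t(2D_k+d_k^2)=E_0+R_t .
\end{equation}

\subsection{Analysis for the Gauss--Seidel sweep}

\begin{lemma}\label{regular}
Let $1\le t\le T$, and suppose that $\|y^k\|\le3\alpha$ and $R_k\le\alpha^2$ for $1\le k\le t$. Form the arrays $y,u,g$ from the iterates $1,\dots,t$, padded with zeros. Put $\cB=\nb y^2+\nb u^2$ and $D=\sum_{k=1}^tD_k$. Then
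\begin{equation}\label{reg}
\cB+\cG(g)+\|g\|_1^2\lesssim\alpha^2+L^2D^2/\alpha^2,\qquad|R_t|\le\alpha^2/L .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{summed} and \eqref{incr}, we have $E_k\le2\alpha^2$ for $k\le t$, $D\le\alpha^2$, and
\begin{equation}\label{apriori}
\int\eta\,(\|\hat y\|^2+\|\hat u\|^2)\le C\alpha^2 .
\end{equation}
The periodic arrays satisfy \eqref{osc} except at $k=1,2,t+1,t+2$ modulo $T$, where the residuals $r_1,r_2$ have norm at most $C\alpha$. Thus, for each coordinate $i$,
\begin{equation}\label{fourier}
M_i(\delta)\begin{pmatrix}\hat y_i\\\hat u_i\end{pmatrix}=\begin{pmatrix}f_{1i}\\f_{2i}\end{pmatrix},\qquad
M_i(\delta)=\begin{pmatrix}(1-\kappa)\delta&-(1-\delta^2)s_i\\s_i&\delta\end{pmatrix},
\end{equation}
where
\[
f_1=(1-\delta^2)\Sigma_2\Gamma_2^T\hat g_J+\delta K^\circ\hat y+\hat r_1,\qquad f_2=\Gamma_1^T\hat g_I+\hat r_2 .
\]
By \eqref{Kbound} and \eqref{traces},
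\begin{equation}\label{small}
\int\|\Lambda^{-1/2}\delta K^\circ\hat y\|^2\lesssim\varepsilon^2\cB,\qquad\int\|\Lambda^{-1/2}\hat r_j\|^2\lesssim\alpha^2 .
\end{equation}

\emph{Step 1: bounding $\cB$.} We have $\det M_i=(1-s_i^2-\kappa)(\delta-\mathrm i\nu_i)(\delta+\mathrm i\nu_i)$. The larger of $|\delta\pm\mathrm i\nu_i|$ is at least $(|\delta|^2+\nu_i^2)^{1/2}$, which bounds the entries of $M_i$ up to a constant. The smaller is at least $||\delta|-\nu_i|$, and also at least $\operatorname{Re}\delta=|\delta|^2/2$. Cramer's rule gives
\[
(\Lambda_{ii}-1/T)(|\hat y_i|+|\hat u_i|)\le C(|f_{1i}|+|f_{2i}|).
\]
Divide by $\Lambda_{ii}^{1/2}$, square and sum. Use \eqref{upper}, \eqref{apriori} and \eqref{small}, and absorb $\varepsilon^2\cB$ by \eqref{eps}. This gives
\begin{equation}\label{step1}
\cB\lesssim\alpha^2+\cG(g)+\|g\|_1^2 .
\end{equation}

\emph{Step 2: bounding the low frequencies of $g$.} Let $|\omega|\le\omega_0:=1/(2h)$, and let $P$ be the projection onto the coordinates with $||\delta|-\nu_i|\le\eta$. Its rank is at least $c\rho\eta$ by Lemma \ref{count}. For these coordinates $|\delta\mp\mathrm i\nu_i|\le2\eta$, with the upper sign if $\omega\ge0$. A direct calculation shows that $(1,\chi_i)M_i(\pm\mathrm i\nu_i)=0$ for $\chi_i=\mp\mathrm i(1-\kappa)\nu_i/s_i$. Therefore
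\begin{equation}\label{resonant}
|f_{1i}+\chi_if_{2i}|\le C\eta(|\hat y_i|+|\hat u_i|).
\end{equation}
Apply Lemma \ref{rip} with
\begin{equation}\label{choice}
B_1=\eta^{-1/2}P\diag(\chi_i),\qquad B_2=\eta^{-1/2}(1-\delta^2)P\Sigma_2\qquad(|\omega|\le\omega_0),
\end{equation}
and $B_1=B_2=0$ otherwise. The numbers $|\chi_i|$, $|1-\delta^2|$ and $(\Sigma_2)_{ii}$ are close to one, and $\Lambda_{ii}\le2\eta$ on the range of $P$. So the hypotheses hold with $\phi^2\ge c\rho$ for $|\omega|\le\omega_0$. Together with \eqref{resonant}, \eqref{apriori} and \eqref{small}, the lemma yields
\begin{equation}\label{step2}
\rho\int_{|\omega|\le\omega_0}\|\hat g\|^2\lesssim\alpha^2+\varepsilon^2\cB+\|g\|_1^2 .
\end{equation}

\emph{Step 3: using $g\ge0$.} The tent function $\psi(\omega)=(1-|\omega|/\omega_0)_+$ is positive definite, so its discrete Fourier coefficients $\psi_k$ are nonnegative. As in Wiener's classical argument, for every grid frequency $\omega_1$,
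\[
\int\psi(\omega-\omega_1)\|\hat g\|^2=\sum_{k,k'}\langle g^k,g^{k'}\rangle\psi_{k-k'}e^{-\mathrm i(k-k')\omega_1}\le\int\psi(\omega)\|\hat g\|^2 .
\]
Cover the circle by arcs of length $\omega_0$. The weight $(1+h|\delta|)^{-1}$ is at most $C/j$ on the $j$th arc from the origin. Hence $\cG(g)$ is at most $C\ell$ times the left-hand side of \eqref{step2}. With \eqref{step1} and \eqref{eps}, we get
\begin{equation}\label{step3}
\cB+\cG(g)\lesssim\alpha^2+\|g\|_1^2 .
\end{equation}

\emph{Step 4: bounding $\|g\|_1$.} Let $N=\lfloor\rho/(T\ell^{C_2})\rfloor$, where the absolute constant $C_2$ exceeds the exponent hidden in \eqref{step3} by one. By \eqref{range}, $\ell\le N\le n$. The $N$ lowest-ranked rows of $I$ and of $J$ contribute at most $\sqrt{2N}\|\hat g(0)\|$ to $\|g\|_1$, and $\|\hat g(0)\|^2\le T\cG(g)/\rho$. By \eqref{thr}, all other rows have $\tau_j\gtrsim h/T\ge\alpha/(2L)$. Since $D=\sum_k\tau^Tg^k$, it follows that
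\[
\|g\|_1^2\le4\ell^{-C_2}\cG(g)+\widetilde O(L^2D^2/\alpha^2).
\]
Inserting this into \eqref{step3} proves the first assertion of \eqref{reg}.

Finally, $R_t/2$ differs from the periodic sum $\langle y,K\Delta y\rangle$ by at most $CK_0\alpha^2$. The part $\kappa I_n$ of $K$ contributes $\frac\kappa2\int|\delta|^2\|\hat y\|^2$ to that sum. The part $K^\circ$ contributes $\widetilde O(\varepsilon\cB)$ in absolute value, by \eqref{Kbound}. Since $D\le\alpha^2$, we have $|R_t|\lesssim\varepsilon L^2\alpha^2$. By \eqref{eps}, this gives $|R_t|\le\alpha^2/L$.
\end{proof}

\subsection{Analysis for the inequality constraints}

\begin{lemma}\label{observe}
Let $X$ and $r$ be arrays with $\nb X\lesssim\alpha$ and $\|r\|^2\lesssim\rho\alpha^2$. Suppose that $\Gamma_1X^k+\tau_I+r^k\ge0$ for all $k$, or that $\Gamma_2X^k+\tau_J+r^k\ge0$ for all $k$. Then $\|X\|^2\lesssim L^{-1/4}T\alpha^2$.
\end{lemma}
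\begin{proof}
Let $N=\lfloor\sqrt L\rho/T\rfloor$. Then $\ell\le N\le n$ and $\rho\le2NT/\sqrt L$. Keep only the $N$ lowest-ranked rows, and write $w=\Gamma X+\tau+r\ge0$ for the resulting array. On these rows $\tau_j\lesssim\alpha/\sqrt L$, by \eqref{thr}. Since $w\ge0$, its $1$-norm is the sum of its entries. The second inequality of \eqref{rows}, at $\omega=0$, gives
\[
\|w\|_1\lesssim\alpha\sqrt{NT\rho}+NT\alpha/\sqrt L\lesssim L^{-1/4}NT\alpha .
\]
Next, \eqref{upper} gives
\[
\|w\|^2=\langle w,\Gamma X+\tau+r\rangle\lesssim\alpha\big(\sqrt\rho\,\|w\|+\|w\|_1\big).
\]
Thus $\|w\|^2\lesssim L^{-1/4}NT\alpha^2$, and the same bound follows for $\|\Gamma X\|^2$. The first inequality of \eqref{rows}, summed over $\omega$, gives $N\|X\|^2\lesssim\|\Gamma X\|^2+\rho\alpha^2$. The assertion follows.
\end{proof}

\subsection{Contraction}

\begin{theorem}\label{epoch}
Under \eqref{range} and \eqref{start}, we have $\|y^t\|\le3\alpha$ and $|R_t|\le\alpha^2/L$ for $1\le t\le T$. Moreover, the array $y=(y^1,\dots,y^T)$ satisfies $\nb y\lesssim L\alpha$, and
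\begin{equation}\label{contract}
E_T\le(1-1/L)\alpha^2 .
\end{equation}
\end{theorem}
\begin{proof}
Suppose that the first two bounds hold before step $t$. Then $E_{t-1}\le2\alpha^2$, and \eqref{basic} gives
\[
\|y^t\|\le\frac{2\alpha+4K_0\alpha}{1-K_0}\le3\alpha,\qquad R_t\le\frac{\alpha^2}L+CK_0\alpha^2\le\alpha^2 .
\]
Lemma \ref{regular} now gives $|R_t|\le\alpha^2/L$, which completes the induction. With $t=T$, it also gives $\nb y\lesssim L\alpha$.

Let $D=\sum_{k=1}^TD_k$. If $D\ge\alpha^2/L$, then \eqref{contract} follows from \eqref{summed}. So assume $D<\alpha^2/L$. Then \eqref{reg} gives $\cB+\cG(g)+\|g\|_1^2\lesssim\alpha^2$. By \eqref{signs} and Lemma \ref{observe},
\begin{equation}\label{usmall}
\|u\|^2\lesssim L^{-1/4}T\alpha^2 .
\end{equation}

Let $v$ be the array $(\mu_J^1,\dots,\mu_J^T)$. With periodic differences, the last inequality of \eqref{signs} becomes
\begin{equation}\label{inactive}
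O_2\Sigma_2y+\Delta v+\tau_J/\sqrt{m-n}+r\ge0,
\end{equation}
where $r$ is supported at $k=1$ and $\|r\|\le C\alpha$. Let $F$ be the periodic convolution with symbol $e^{-\mathrm i\omega}/(1+h\delta)$. Its weights are nonnegative, sum to one, and are at most $C/h$. Since $e^{\mathrm i\omega}\delta=-\bar\delta$ and $\operatorname{Re}\delta\ge0$,
\[
h\langle Fv,\Delta v\rangle=-\|v\|^2+\operatorname{Re}\int\frac{\|\hat v\|^2}{1+h\bar\delta}\le-\|v\|^2+Ch\,\cG(g).
\]
Take the inner product of \eqref{inactive} with $hFv\ge0$. Using \eqref{upper}, we obtain
\begin{equation}\label{vsmall}
\|v\|^2\le Ch\big(\cG(g)+|\langle Fg_J,\Gamma_2\Sigma_2y\rangle|+D+\alpha^2\big)\lesssim h\alpha^2 .
\end{equation}

Next apply $\sqrt{m-n}\,F$ to \eqref{inactive}. We get $\Gamma_2\Sigma_2Fy+\tau_J+r'\ge0$, where
\[
\|r'\|^2\le Cm\big(\|v\|^2/h^2+\alpha^2/h\big)\lesssim\rho\alpha^2 .
\]
Lemma \ref{observe} gives $\|Fy\|^2\lesssim L^{-1/4}T\alpha^2$. If $|\delta|\le4/h$, the symbol of $F$ has modulus at least $1/5$. Otherwise every $\Lambda_{ii}$ is at least $1/h$. Hence
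\begin{equation}\label{ysmall}
\|y\|^2\le25\|Fy\|^2+h\cB\lesssim L^{-1/4}T\alpha^2 .
\end{equation}
We have $\|\mu^k\|^2=\|u^k\|^2+\|v^k\|^2$ and $\|\zeta^k\|\le\|y^k\|+d_k$. So \eqref{usmall}, \eqref{vsmall} and \eqref{ysmall} give $\sum_{k=1}^TE_k\lesssim L^{-1/4}T\alpha^2$. In particular, $E_k\le\alpha^2/4$ for some $k\le T$. By \eqref{summed},
\[
E_T\le E_k+R_T-R_k\le\alpha^2/4+2\alpha^2/L,
\]
and \eqref{contract} holds in this case too.
\end{proof}

\section{Global analysis}\label{sec:global}

\subsection{The initial phase}

\begin{lemma}\label{initial}
W.h.p., for every starting point there is an index $k_0$ with $2\le k_0\lesssim h(h+e_0)$ and $E_{k_0}+\|y^{k_0}\|^2\lesssim1$. If $e_0\le1$, one can take $k_0=2$.
\end{lemma}
\begin{proof}
We first bound $y^k$. Let $S$ be the $N$ lowest-ranked rows of $J$, where $N=\lceil C_3(n+mK_0^2)\rceil$ and $C_3$ is a large absolute constant. Note that $N\lesssim n$ and $N\le m-n$. By Gaussian concentration and a net, w.h.p.\ the negative part of $A_Sx$ has norm at least $c\sqrt N\|x\|$ for all $x$. By \eqref{signs} and \eqref{thr}, the negative part of $Q_Sy^k$ has norm at most $d_k+\widetilde O(1/h)$ for $k\ge2$. Thus $\|y^k\|\le C\sqrt{m/N}\,(d_k+\widetilde O(1/h))$, and so
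\begin{equation}\label{G1}
\|y^k\|/h\lesssim d_k+1/h,\qquad K_0\|y^k\|\le d_k/100+\widetilde O(1/h).
\end{equation}

We next bound $\mu^k$. Let $S'$ consist of $I$ and the $\lfloor n/10\rfloor$ lowest-ranked rows of $J$. Gordon's theorem \cite{Gordon} gives
\[
\min\{\|A_{S'}^Tw\|\mid w\ge0,\ \|w\|=1\}\ge\sqrt{n-1}-\sqrt{|S'|/2}-t
\]
with probability at least $1-e^{-t^2/2}$. So w.h.p.\ $\|A_{S'}^Tw\|\ge c\|w\|_1$ for all $w\ge0$. By the minimax theorem, there is a unit vector $\bar x$, depending only on $A_{S'}$, with $A_{S'}\bar x\ge c\mathbf1$. W.h.p.\ the other entries of $A\bar x$ are at most $\ell$ in absolute value. Hence
\[
\|w\|_1\lesssim\|A^Tw\|+\sum_{j\notin S'}w_j\qquad(w\in\R^m_+).
\]
By \cite[Theorem 1]{RWY}, w.h.p.\ $\|A^Tw\|\ge\frac14\sqrt n\|w\|-9\sqrt\ell\,\|w\|_1$ for all $w\in\R^m$. Apply both inequalities to $w=\lambda^k/\sqrt n$. Outside $S'$ we have $\tau_j\gtrsim1$, so $\sum_{j\notin S'}w_j\lesssim\sqrt mD_k$. Also $\|\lambda^*\|\lesssim\sqrt n$ and $\|A^T\lambda^*\|\lesssim n$. We obtain
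\begin{equation}\label{G2}
\|\mu^k\|/h\lesssim\|Q^T\mu^k\|+D_k+1/h .
\end{equation}

Let $H_k=E_k+d_k^2/2$ and $k\ge2$. From \eqref{energy}, \eqref{incr} and \eqref{G1},
\[
H_{k+1}\le H_k-0.4(d_k^2+d_{k+1}^2)-2D_{k+1}+\widetilde O(h^{-2}).
\]
By \eqref{incr}, $\|Q^T\mu^{k+1}\|\le C(d_k+d_{k+1})$. Together with \eqref{G1} and \eqref{G2}, this gives
\[
\sqrt{H_{k+1}}/h\lesssim d_k+d_{k+1}+D_{k+1}+1/h .
\]
Hence there is an absolute constant $C_4$ such that $H_{k+1}>\ell^{C_4}$ implies
\[
H_k-H_{k+1}\gtrsim\min\big\{H_{k+1}/h^2,\ \sqrt{H_{k+1}}/h\big\}.
\]
While $H_{k+1}\ge h^2$, such a step decreases $\sqrt{H_k}$ by $\gtrsim1/h$. After that, it gives $H_k/H_{k+1}-1\gtrsim h^{-2}$. Since $H_2\lesssim e_0^2$, we reach $H_{k_0}\le\ell^{C_4}$ with $k_0\lesssim h(h+e_0)$. If $e_0\le1$, then already $H_2\lesssim1$. Finally, $\|y^k\|\le\|\zeta^k\|+d_k\le3\sqrt{H_k}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

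\emph{Assertion (i).} At the index $k_0$ of Lemma \ref{initial}, condition \eqref{start} holds with $\alpha_0=\sqrt L$. By Theorem \ref{epoch}, we can run successive epochs with
\[
\alpha_{j+1}=\max\big\{(1-1/L)^{1/2}\alpha_j,\ L^2/n\big\}.
\]
Throughout the $j$th epoch, $e_k\lesssim\alpha_j$. If $\alpha_j>L^2/n$, the epochs $0,\dots,j$ have total length at most $\sum_{i\le j}2Lh/\alpha_i\le4L^2h/\alpha_j$. Hence
\[
e_k\lesssim L^2\Big(\frac h{k-k_0}+\frac1n\Big)\qquad(k>k_0),
\]
which gives \eqref{rate} for $k\ge2k_0$. If $e_0\le1$, then $k_0=2$, and $e_k\lesssim1$ for $k\le3$ by \eqref{basic}.

\medskip
\emph{Assertion (ii).} Let $\alpha=h/(kL)$, which satisfies \eqref{range} with $T\ge k$. Let $r=\lceil\ell^4\alpha n\rceil$. By Lemma \ref{count} with $\xi=0$, the $2r$ smallest $s_i$ are $\lesssim r/\rho\lesssim1/(kL)$. Choose a vector $w$ of norm $\alpha$ that is supported on these coordinates and orthogonal to the $r$ lowest-ranked rows of $O_1$, without looking at the other rows. By invariance, $O_1w$ is uniformly distributed on a sphere in the other $n-r$ coordinates. So w.h.p.\ $\|\Gamma_1w\|_\infty\le\ell\alpha$, and \eqref{thr} gives $\Gamma_1w\ge-\tau_I$.

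Start from $x^0=x^*$, $z^0=z^*$, $\lambda_I^0=\lambda_I^*+\Gamma_1w$ and $\lambda_J^0=0$. Then $u^0=w$, $e_0=\alpha\le1$, and \eqref{start} holds. By Theorem \ref{epoch} and \eqref{summed}, $\sum_{j=1}^kD_j\le(1+1/L)\alpha^2/2$. The second equation of \eqref{osc} gives
\[
\langle w,u^k\rangle\ge\alpha^2-3k\alpha\|\Sigma_1w\|-\sum_{j=1}^kD_j\ge\alpha^2/3 .
\]
Therefore $e_k\ge\|u^k\|\ge h/(3kL)$.

\medskip
\emph{Assertion (iii).} After $k_0+4\rho$ iterations, every epoch has $\alpha=L^2/n$ and $\rho/L\le T\le2\rho/L$. The scaled residual is
\[
\beta h(Ax^k-b)=\sqrt m\,Qy^k+\beta hz^* .
\]
Its last term vanishes on $I$ and is at least $\tau_j$ for $j\in J$. The two row blocks of $\sqrt m\,Q$ are $\Gamma_1$ and $\Gamma_2$ multiplied on the right by bounded diagonal matrices.

Fix such an epoch. Suppose that $s$ entries of the array $\sqrt m\,Qy$ exceed $L^2\alpha$ in absolute value. Apply \eqref{upper} to the array that carries their signs and is zero elsewhere, and use $\nb y\lesssim L\alpha$. This gives
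\[
L^2\alpha s\lesssim L\alpha(\sqrt{\rho s}+s),
\]
so $s\le\rho\le LT$. Thus at least half of the iterates in the epoch have at most $2L$ such entries.

For each of these iterates, at least $n-2L$ rows of $I$ have scaled residual at most $L^2\alpha$. By \eqref{thr}, at most $2L+2\ell^3L^4$ rows of $J$ do. Hence the $n$ smallest residuals include at most $L^5$ rows of $J$. Among $\lceil\rho\rceil$ consecutive indices, all but at most $4\rho/L$ lie in complete epochs, and the assertion follows.

We have used at most $m^C$ events, each holding w.h.p. The proof is complete. \qed

\section{Conclusions}\label{sec:concl}

The direct extension of the ADMM with a slack variable can fail on problems with linear inequality constraints, which is why correction steps are added to it. We have shown that, under (A1)--(A3), it nevertheless solves Gaussian linear programs to accuracy $\widetilde O(1/n)$ from every starting point. Up to logarithmic factors, its rate is sharp and does not depend on the number of blocks. The nearly degenerate inequalities supply the damping that makes this possible.

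The result is asymptotic, and we have not tried to make the exponent $C_0$ small. For $p\ge2$, the condition $m\ge n\ell^{C_0}$ is used to make the effect of the sweep small in \eqref{eps}, and our argument does not cover a bounded ratio $m/n$. It also does not cover penalty parameters far from $\sqrt{m/n}$, non-Gaussian matrices or nonlinear objectives. When exact convergence is required on arbitrary data, the corrected methods of \cite{HXY} retain their advantage.

\end{document}
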